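\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nt}{\lfloor nt\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{How Far Is One Run from the Risk Curve?\\ Exact Fluctuations of SGD in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On high-dimensional least squares problems, the risks of multi-pass stochastic gradient descent (SGD) follow deterministic curves given by a Volterra equation. The same curves describe a diffusion known as homogenized SGD (HSGD). This law of large numbers, due to Paquette, Paquette, Adlam and Pennington, leaves open how a run is distributed around its curve. We determine that distribution. For deterministic quasi-random data and learning rates of any constant size, we prove a joint functional central limit theorem for the training and test risks, with an explicit covariance. The theorem holds for every delocalization exponent $\theta<1/4$ and fails at $\theta=1/4$. For subgaussian designs, the finite-dimensional laws are approximated at the rate $n^{-1/2+o(1)}$. The covariance is computed by following one sample that is visited at Poisson times. It differs from the covariance of HSGD, and the ratio of the two variances can be any positive number. Finally, for generative targets we extend the first-order equivalence of SGD and HSGD to non-quadratic test losses, under any test distribution with bounded fourth moments.
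\end{abstract}

\section{Introduction}

Two runs of stochastic gradient descent (SGD) on the same large data set produce nearly the same loss curve. For least squares, this has a precise explanation. Building on \cite{large}, Paquette, Paquette, Adlam and Pennington \cite[Theorems 1 and 2]{source}, \cite{homog} showed that, over any fixed number of epochs, the quadratic risks of multi-pass SGD stay polynomially close to those of homogenized SGD (HSGD), a diffusion introduced in \cite{mori,momentum}. Both concentrate around the solution of a Volterra equation. However, these theorems only bound the deviation from the curve. They give neither the variance of the risk across random seeds nor its law. They also concern only quadratic risks, and \cite{source} poses the extension to other training and test losses as an open problem.

Subsequent work has considerably widened the class of models with a known deterministic limit. Streaming SGD on generalized linear and multi-index models is treated in \cite{notes}. Dynamical mean-field theory covers batches proportional to the sample size \cite{gerbelot} and stochastic gradient flow \cite{nishiyama}. Closest to the present work, Fan and Wang \cite{fanwang} treat multi-pass SGD with small batches and general smooth losses, on isotropic designs with independent entries. They find that the prediction on a typical sample is driven by a Poisson process. These results are again laws of large numbers.

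Fluctuation theorems are available in other regimes. They cover fixed dimension with decaying steps (see \cite{flamand} and its references), finitely many summary statistics of online SGD near a fixed point \cite{bgj}, and online least squares with a smooth covariance kernel \cite{bgh}. In all of these, each step uses a fresh sample. We know of no central limit theorem for the risk of multi-pass SGD in the regime of \cite{source}. The difficulty is that the variance of a quadratic risk is a \emph{quartic} statistic of the residuals. Each sample is visited only a few times, so its residual is not asymptotically Gaussian, and HSGD does not predict quartic statistics.

In this work, we identify the limit of these quartic statistics for deterministic data, and we use it to find the next term in the theorem of \cite{source}. For generative targets the result reads
\[
\text{risk of SGD after $t$ epochs}=\text{Volterra curve}+n^{-1/2}G_t+o_{\mathbb P}(n^{-1/2}),
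\]
uniformly on bounded time intervals, where $G$ is an explicit Gaussian process.

\subsection{Contributions}
\begin{enumerate}
\item We prove a functional central limit theorem for the training and test risks on deterministic quasi-random data, with an explicit covariance and a rate for finite-dimensional laws (Theorem~\ref{thm:clt}).
\item For generative targets, we show that the Volterra curve itself is the correct centering (Theorem~\ref{thm:gen}).
\item We show that HSGD has different fluctuations, and that our delocalization threshold is sharp (Proposition~\ref{prop:ex}).
\item We extend the first-order equivalence of SGD and HSGD to non-quadratic test losses (Theorem~\ref{thm:nonquad}).
\end{enumerate}

\section{Preliminaries and background}

\paragraph{Problem setting.}
Let $A\in\R^{n\times d}$ have rows $a_1^T,\dots,a_n^T$, let $b\in\R^n$ and $\delta\ge0$, and put
\[
r(x)=Ax-b,\qquad \cL(x)=\tfrac12\|r(x)\|^2,\qquad f(x)=\cL(x)+\tfrac\delta2\|x\|^2,\qquad H=A^TA .
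\]
With independent uniform indices $i_k\in[n]$ and learning rates $\gamma_k=\gamma(k/n)$, SGD is the recursion
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\gamma_k\,r_{i_k}(x_k)\,a_{i_k}-\tfrac{\gamma_k\delta}{n}x_k .
\end{equation}
We fix a horizon of $T$ epochs and a quadratic test risk $\cR$. The letter $P$ stands for either $\cL$ or $\cR$. Unmarked norms are Euclidean or operator norms, and $\circ$ denotes entrywise products and powers. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$.

\paragraph{Gradient flow and homogenized SGD.}
Let $\Phi_{t,s}$ be the flow of $\dot x=-\gamma(t)\nabla f(x)$ from time $s$ to time $t\ge s$. It is affine, with linear part $U_{t,s}=\exp\big(-(H+\delta\,\Id)\int_s^t\gamma\big)$. Write
\[
\cX_t=\Phi_{t,0}(x_0),\qquad m_t=r(\cX_t),\qquad B_{t,s}=AU_{t,s}A^T .
\]
With $W$ a standard Brownian motion in $\R^n$, HSGD can be realized as
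\begin{equation}\label{eq:hsgd}
\dd X_t=-\gamma(t)\nabla f(X_t)\dd t+\gamma(t)\sqrt{2\cL(X_t)/n}\;A^T\dd W_t,\qquad X_0=x_0 .
\end{equation}
The Volterra curves of \cite{source} are defined by $\Psi=\Omega^{\cL}$ and
\begin{equation}\label{eq:volterra}
\Omega^P_t=P(\cX_t)+\int_0^tK(t,s;\nabla^2P)\Psi_s\dd s,\qquad K(t,s;S)=\tfrac{\gamma(s)^2}{n}\tr(AU_{t,s}SU_{t,s}A^T).
\end{equation}

\paragraph{Assumptions.}
Fix $\Lambda\ge1$ and $0<\theta<\vartheta<1/2$. Constants $C$ may depend on $\Lambda,T,\theta,\vartheta$ and on the orders of moments, but not on $n$ or $d$.

\begin{assumption}[Normalization]\label{ass:norm}
The quantities $\|A\|$, $\|b\|$, $\|x_0\|$, $\delta$, $|\cR(0)|$, $\|\nabla\cR(0)\|$ and $\|\nabla^2\cR\|$ are at most $\Lambda$. The schedule $\gamma:[0,T]\to[0,\Lambda]$ is $\Lambda$-Lipschitz.
\end{assumption}

Call an $n\times n$ matrix $M$ \emph{flat} if all entries of $M-(\frac1n\tr M)\Id$ have modulus at most $\Lambda n^{\theta-1/2}$. Let $\mathcal C$ be the contour at distance $1/2$ from an interval $[0,\lambda_+]$, where $\|A\|^2\le\lambda_+\le1+\Lambda^2$.

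\begin{assumption}[Quasi-randomness]\label{ass:qr}
\leavevmode
\begin{enumerate}
\item[(a)] For $z,z'\in\mathcal C$, the matrices $(z-AA^T)^{-1}$ and $A(z-H)^{-1}(\nabla^2\cR)(z'-H)^{-1}A^T$ are flat.
\item[(b)] Let $\mathcal V$ consist of the vectors $m_t$, $w^P_{t,s}:=AU_{t,s}\nabla P(\cX_t)$ and $\partial_tw^P_{t,s}$, for $0\le s\le t\le T$ and $P\in\{\cL,\cR\}$. Then $\|v\|_\infty\le\Lambda n^{\theta-1/2}$ for all $v\in\mathcal V$.
\end{enumerate}
\end{assumption}

For the training risk, these conditions follow from the resolvent conditions of \cite{source}, with the condition on the initialization imposed on $Ax_0$ (Appendix~\ref{app:qr}). For the test risk we ask for more than \cite{source} does, namely the off-diagonal bound in (a) and the gradient bounds in (b). Some gradient bound is unavoidable: when $A=\Id$, a single coordinate of $x_{\nt}$ is not asymptotically Gaussian. No relation between $n$ and $d$ is required. The fluctuations will be measured on the scale $\sigma$ given by
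\[
\sigma^2=\frac1n+\sup_{v\in\mathcal V}\|v\|_4^4,\qquad\text{so that}\qquad n^{-1/2}\le\sigma\le Cn^{\theta-1/2}.
\]

\section{Main results}

The limiting Gaussian process is built from the following objects, all of which are determined by the data and by gradient flow.

\begin{mdframed}
\textbf{Fluctuation dynamics.} The \emph{centering} $\mu^P_t$ is given, with $\psi_t\in\R^n$, by
\begin{equation}\label{eq:mean}
\begin{aligned}
\psi_t&=m_t^{\circ2}+\int_0^t\gamma(s)^2B_{t,s}^{\circ2}\,\psi_s\dd s,\\
\mu^P_t&=P(\cX_t)+\frac12\int_0^t\gamma(s)^2\sum_j\big(a_j^TU_{t,s}(\nabla^2P)U_{t,s}a_j\big)\psi_{s,j}\dd s .
\end{aligned}
\end{equation}
The \emph{effect of one step} $\phi_{s,i}=\phi^{P,t}_{s,i}$ is defined for $s\le t$ through the adjoint Volterra equation:
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\kappa_s&=K(t,s;\nabla^2P)+\int_s^tK(u,s;H)\kappa_u\dd u,\\
F_s(x)&=P(\Phi_{t,s}x)+\int_s^t\kappa_u\,\cL(\Phi_{u,s}x)\dd u,\\
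\phi_{s,i}(x)&=-\gamma(s)\,r_i(x)\,a_i^T\nabla F_s(x)+\tfrac12\kappa_s\,r_i(x)^2 .
\end{aligned}
\end{equation}
Let $N$ be a unit-rate Poisson process independent of $W$. The \emph{tagged process} $Z^i$ starts at $x_0$ and solves
\begin{equation}\label{eq:tagged}
\begin{aligned}
\dd Z^i_s&=-\gamma(s)\nabla f(Z^i_s)\dd s+A^T\dd\Xi^i_s,\\
\dd\Xi^i_s&=-\gamma(s)\,r_i(Z^i_{s-})\,e_i\,(\mathrm dN_s-\mathrm ds)+\gamma(s)\sum_{j\ne i}\sqrt{\psi_{s,j}}\,e_j\dd W_{s,j}.
\end{aligned}
\end{equation}
Let $I$ be an independent uniform index and put $J^{P,t}_s=n\,\phi^{P,t}_{s,I}(Z^I_s)$. Then $(G^{\cL},G^{\cR})$ is the continuous centered Gaussian process with
\begin{equation}\label{eq:cov}
\Cov\big(G^P_t,G^{P'}_{t'}\big)=\int_0^{t\wedge t'}\Cov\big(J^{P,t}_s,J^{P',t'}_s\big)\dd s .
\end{equation}
\end{mdframed}

Here $F_s(x)$ is the risk at time $t$ that HSGD forecasts from the state $x$ at time $s$. To leading order, $\phi_{s,i}$ is the change in this forecast when SGD draws sample $i$. The tagged process keeps the visits to one sample discrete and replaces all the other samples by Gaussian noise. Its residual $\rho_s=r_i(Z^i_s)$ solves the scalar equation
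\[
\rho_t=m_{t,i}+g_t-\int_0^t\gamma(s)(B_{t,s})_{ii}\,\rho_{s-}\,(\mathrm dN_s-\mathrm ds),
\]
where $g$ is a Gaussian process independent of $N$. This is the analogue, for deterministic data, of the Poisson-driven process that Fan and Wang \cite{fanwang} found for random designs. Equation \eqref{eq:mean} is a continuous-time form of the usual second-moment recursion for least-squares SGD (see e.g.\ \cite{zou}).

\begin{theorem}[Gaussian fluctuations of SGD]\label{thm:clt}
Suppose Assumptions \ref{ass:norm} and \ref{ass:qr} hold, and let $\mathcal E^P_t=P(x_{\nt})-\mu^P_t$.
\begin{enumerate}
\item[(i)] Let $P_1,\dots,P_p\in\{\cL,\cR\}$ and $t_1,\dots,t_p\in[0,T]$. If $g:\R^p\to\R$ and its derivatives up to order three are bounded by $1$, then
\[
\Big|\E\,g\Big(\big(\sigma^{-1}\mathcal E^{P_a}_{t_a}\big)_{a\le p}\Big)-\E\,g\Big(\big(\sigma^{-1}n^{-1/2}G^{P_a}_{t_a}\big)_{a\le p}\Big)\Big|\le C_p\frac{n^{2\vartheta-1}}{\sigma}\le C_p\,n^{2\vartheta-1/2}.
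\]
\item[(ii)] If $\theta<1/4$, then along any sequence of such problems with $n\to\infty$, SGD and $G$ can be coupled so that
\[
\sigma^{-1}\max_{P\in\{\cL,\cR\}}\ \sup_{0\le t\le T}\big|P(x_{\nt})-\mu^P_t-n^{-1/2}G^P_t\big|\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

The learning rate need not be small or even stable. The proof, in Appendix~\ref{app:clt}, also returns the first-order statement $\sup_{t\le T}|P(x_{\nt})-\Omega^P_t|\le n^{\vartheta-1/2}$ w.o.p.

\subsection{Fluctuations around the Volterra curve}

Under Assumption~\ref{ass:qr} alone, our bound on $\mu^P-\Omega^P$ is $O(n^{\theta-1/2})$, which may exceed $\sigma$. The difference is negligible in the standard generative model.

\begin{assumption}[Generative targets]\label{ass:gen}
We have $d\le\Lambda n$, $b=A\beta+\eta$ and $\cR(x)=\frac12(x-\beta)^TS(x-\beta)$ with $S$ symmetric. The objects $A,S,\delta,\gamma$ are deterministic and satisfy the conditions placed on them in Assumptions \ref{ass:norm} and \ref{ass:qr}(a). The coordinates of $\zeta=\sqrt n\,(\beta,\eta,x_0)$ are independent and centered, with subgaussian norm at most $\Lambda$. Their variance is constant, possibly zero, within each of the three blocks.
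\end{assumption}

\begin{theorem}[Second-order Volterra asymptotics]\label{thm:gen}
Under Assumption~\ref{ass:gen}, w.o.p.\ over $\zeta$, both conclusions of Theorem~\ref{thm:clt} hold conditionally on $\zeta$ after the replacements
\[
\sigma\to n^{-1/2},\qquad\mu^P_t\to\Omega^P_t,\qquad\psi_{s,j}\to2\Psi_s/n\ \text{ in \eqref{eq:tagged}}.
\]
Moreover, $\sup_{t\le T}\big|\E[P(x_{\nt})\mid\zeta]-\Omega^P_t\big|\le Cn^{2\vartheta-1}$ w.o.p.
\end{theorem}

For subgaussian designs with bounded covariance and $n\asymp d$, every $\theta>0$ is admissible (Lemma~\ref{lem:iid}). The Gaussian approximation then holds at the rate $n^{-1/2+o(1)}$, and the Volterra curve gives the mean risk to within $n^{-1+o(1)}$.

\subsection{No second-order equivalence with HSGD}

\begin{proposition}\label{prop:ex}
Let $x_0=0$, $\delta=0$ and $\cR=\cL$, and let $\gamma\in(0,2)$ be constant.
\begin{enumerate}
\item[(a)] Let $A=\Id$, $b_i=n^{-1/2}$ and $c=\gamma(2-\gamma)$. Then $\sqrt n(\cL(x_{\nt})-\Psi_t)$ and $\sqrt n(\cL(X_t)-\Psi_t)$ converge to centered Gaussians with respective variances
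\[
\tfrac14e^{-2ct}\big(e^{c^2t}-1-c^2t\big)\qquad\text{and}\qquad\gamma^2t\,e^{-2ct}.
\]
\item[(b)] Let $A$ satisfy Assumptions \ref{ass:norm} and \ref{ass:qr}(a), let $b\sim\mathcal N(0,\Id/n)$, and put $\tau_p=\frac1n\tr H^p$. With variances taken conditionally on $b$,
\[
\tfrac{\mathrm d}{\mathrm dt}\big[\Var G^{\cL}_t-n\Var\cL(X_t)\big]_{t=0}=\gamma^2\big(\tau_1^2-2\gamma\tau_1\tau_2+\tfrac12\gamma^2\tau_2^2\big)+o_{\mathbb P}(1).
\]
\item[(c)] In (a), take $\gamma=1$ and change $b_1$ to $n^{-1/4}$. Then Assumptions \ref{ass:norm} and \ref{ass:qr} hold with $\theta=1/4$ and $\sigma\asymp n^{-1/2}$, but $\sqrt n\,\mathcal E^{\cL}_t$ has a non-Gaussian limit for every $t>0$.
\end{enumerate}
\end{proposition}

The ratio of the variances in (a) increases from $0$ to $\infty$ with $t$. Error bars obtained by simulating HSGD can therefore be too wide or too narrow by any factor. Part (b) shows that the discrepancy is also present for general designs. Part (c) shows that the range $\theta<1/4$ in Theorem~\ref{thm:clt} cannot be enlarged. As a check on \eqref{eq:cov}, when $\gamma=1$ the variable $2n\cL(x_k)$ in (a) counts the samples not yet drawn, and we recover the variance $e^{-t}-(1+t)e^{-2t}$ of the classical empty-box theorem \cite{weiss}.

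\section{Non-quadratic test losses}

The Poisson term in \eqref{eq:tagged} comes from the overlap of a training sample with itself. A typical test point has a small overlap with most training samples, so HSGD should still describe its prediction to first order. We prove this under a moment condition.

Let $(u,y)$ be a test pair with $u\in\R^d$, drawn independently of the algorithms. Its law may depend on $\zeta$, but the marginal law of $u$ may not. For a loss $h$, put $\cR_h(x)=\E_{u,y}\,h(u^Tx,y)$. Primes denote derivatives in the first argument.

\begin{theorem}[Equivalence for non-quadratic test losses]\label{thm:nonquad}
Suppose Assumption~\ref{ass:gen} holds, for instance with $S=0$. Suppose that $\E(u^Tv)^4\le\Lambda\|v\|^4$ for all $v$, that $|h''|,|h'''|\le\Lambda$, and that $\E[|h(0,y)|+h'(0,y)^2]\le\Lambda$. With $g$ an independent standard Gaussian, define
\[
\Omega^h_t=\E_{u,y,g}\,h\big(u^T\cX_t+\sqrt{v_t(u)}\,g,\;y\big),\qquad v_t(u)=\frac2n\int_0^t\gamma(s)^2\,\Psi_s\,\|AU_{t,s}u\|^2\dd s .
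\]
Then w.o.p.
\[
\sup_{0\le t\le T}\Big(|\cR_h(x_{\nt})-\Omega^h_t|+|\cR_h(X_t)-\Omega^h_t|\Big)\le n^{\vartheta-1/2}.
\]
\end{theorem}

This covers the logistic and pseudo-Huber losses, in or out of distribution. For generative targets, it answers the test-loss part of the question in \cite{source}. The limits in \cite{fanwang} also allow non-quadratic training losses, but they are asymptotic and require isotropic designs with independent entries. Here the design is deterministic, and the test features may have dependent coordinates and heavy tails.

\section{Conclusion}

We have found the law of a run of multi-pass SGD around its Volterra curve. The fluctuations are Gaussian up to a sharp delocalization threshold. Their covariance depends on the discreteness of the visits to each sample, which HSGD discards. At first order, HSGD remains accurate for a large class of non-quadratic test losses. Like the theorem we refine, our results concern a fixed number of epochs and data of bounded operator norm. Fluctuations at stationarity, with large outlier eigenvalues, or for non-quadratic training losses are not treated here.

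\newpage
\appendix
\begin{center}\Large Supplementary material\end{center}

The proofs are arranged in six parts.
\begin{enumerate}
\item Appendix~\ref{app:qr} draws consequences from the assumptions and verifies flatness for random designs.
\item Appendix~\ref{app:mom} proves moment and concentration bounds.
\item Appendix~\ref{app:quartic} contains the main estimate, which compares quartic statistics with the tagged process.
\item Appendix~\ref{app:clt} proves Theorem~\ref{thm:clt}.
\item Appendix~\ref{app:gen} proves Theorems \ref{thm:gen} and \ref{thm:nonquad}.
\item Appendix~\ref{app:ex} proves Proposition~\ref{prop:ex}.
\end{enumerate}
Throughout, $\eps_0=n^{\theta-1/2}$ and $\eps=n^{\vartheta-1/2}$, so $n^{-1/2}\le\sigma\le C\eps_0\le C\eps$. We write $\E_l$ for expectation given $i_0,\dots,i_{l-1}$, and $O_q(\alpha)$ for a random variable or vector whose norm is at most $C\alpha$ in $L^q$. We set $r^l=r(x_l)$ and $\varrho_l=1+\|x_l\|$. All step indices are at most $nT$.

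\section{The quasi-random assumptions}\label{app:qr}

By Cauchy's formula, Assumption~\ref{ass:qr}(a) makes $\varphi(AA^T)$ flat, with a larger constant, for every entire $\varphi$ with $\sup_{\mathcal C}|\varphi|\le C$. In the same way, $B_{t,s}$ and $AU_{t,s}(\nabla^2P)U_{t',s'}A^T$ are flat for $P\in\{\cL,\cR\}$.

Since $\dot m=-\gamma(AA^Tm+\delta m+\delta b)$ and $w^{\cL}_{t,s}=B_{t,s}m_t$, each of $m_t$, $w^{\cL}_{t,s}$ and $\partial_tw^{\cL}_{t,s}$ has the form
\begin{equation}\label{eq:form}
\varphi_1(AA^T)Ax_0+\varphi_2(AA^T)b
\end{equation}
with $\varphi_1,\varphi_2$ as above. Their bounds in Assumption~\ref{ass:qr}(b) therefore follow from entrywise bounds $O(\eps_0)$ on $(z-AA^T)^{-1}b$ and $(z-AA^T)^{-1}Ax_0$ for $z\in\mathcal C$. To study the training risk alone, one may take $\cR=0$.

\begin{lemma}\label{lem:iid}
Let $a_i=d^{-1/2}\Sigma^{1/2}z_i$, where the entries of the $z_i$ are independent, centered, of variance one and uniformly subgaussian. Suppose $n\asymp d$, and that $\Sigma$ and $S=\nabla^2\cR$ are deterministic with bounded norm. Then for every $\theta>0$, w.o.p.\ $\|A\|\le C$ and Assumption~\ref{ass:qr}(a) holds.
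\end{lemma}

\begin{proof}
For a large constant $\lambda_+$ we have $\|A\|^2\le\lambda_+$ w.o.p.\ \cite[Section 4.4]{vershynin}. Fix $i\ne j$ and put $V=[a_i,a_j]$, $R=(z-H)^{-1}$ and $R'=(z-H+VV^T)^{-1}$. The matrix $\Theta=\Id+V^TRV$ is the $\{i,j\}$ principal submatrix of $z(z-AA^T)^{-1}$. The resolvent identity gives
\[
RV=R'V\Theta,\qquad(\Id-V^TR'V)\Theta=\Id .
\]
Let $M$ be $R'(z)$ or $R'(z)SR'(z')$. It is independent of $V$ and has bounded norm w.o.p. The Hanson--Wright inequality \cite[Section 6.2]{vershynin} gives $V^TMV=d^{-1}\tr(\Sigma M)\Id+O(\eps_0)$ w.o.p. Replacing $R'$ by $R$ in the trace is a perturbation of bounded rank. It costs $O(1/d)$ and makes the scalar independent of $i,j$.

Since $\Theta$ is bounded, the second identity now shows that $\Theta$ is within $O(\eps_0)$ of a scalar matrix that does not depend on $i,j$. The same then holds for
\[
V^TR(z)SR(z')V=\Theta(z)^T\,V^TR'(z)SR'(z')V\,\Theta(z').
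\]
A union bound over $i,j$ and a polynomial net of $\mathcal C^2$ completes the proof.
\end{proof}

\section{Moment bounds and concentration}\label{app:mom}

We use two standard facts repeatedly. First, by Cauchy--Schwarz, the absolute row and column sums of $M\circ M'$ are at most $\|M\|\|M'\|$. Hence the same bound holds for its norm on every $\ell^p$. With Gronwall's inequality, this shows that the nonnegative solution of \eqref{eq:mean} satisfies
\begin{equation}\label{eq:psi}
\|\psi_t\|_1\le C,\qquad\|\psi_t\|_2\le C\sigma,\qquad\|\psi_t\|_\infty\le C\eps_0^2,\qquad\|\psi_t-\psi_s\|_1\le C|t-s| .
\end{equation}
Second, martingale differences $D_l$ in a Hilbert space obey the Burkholder--Rosenthal inequality \cite{pinelis}: for $q\ge2$,
\begin{equation}\label{eq:ros}
\E\Big\|\sum_lD_l\Big\|^q\le C_q\,\E\Big(\sum_l\E_l\|D_l\|^2\Big)^{q/2}+C_q\sum_l\E\|D_l\|^q .
\end{equation}

Let $\xi_l=-\gamma_l(r^l_{i_l}e_{i_l}-r^l/n)$, which is a martingale difference. Then \eqref{eq:sgd} reads $x_{l+1}=x_l-\frac{\gamma_l}n\nabla f(x_l)+A^T\xi_l$, and so
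\begin{equation}\label{eq:duhamel}
x_k=\bar x_k+\sum_{l<k}\bar U_{k,l+1}A^T\xi_l,\qquad\bar U_{k,l}=\prod_{j=l}^{k-1}\Big(\Id-\frac{\gamma_j}n(H+\delta\,\Id)\Big),
\end{equation}
where $\bar x_k$ is the Euler scheme for gradient flow. For $k=\nt$ we have $\|\bar x_k-\cX_t\|\le C/n$ and $\|\bar U_{k,l+1}-U_{t,l/n}\|\le C/n$.

\begin{lemma}[Moments]\label{lem:mom}
Let $L=\ell+\sum_{l<k}M_l\xi_l$, where $\ell\in\R^n$ and $M_l\in\R^{n\times n}$ are deterministic and $\|M_l\|\le C$. For every $q\ge2$,
\[
\E\|L\|_q^q\le C\Big(\|\ell\|_q^q+\sup_t\|m_t\|_q^q+n^{-q}\Big),\qquad\E\|L\|^q\le C(\|\ell\|^q+1),\qquad\E\varrho_k^q\le C .
\]
\end{lemma}

\begin{proof}
For $p\ge2$ and $\|M\|\le C$,
\begin{equation}\label{eq:inc}
\E_l|(M\xi_l)_i|^p\le\frac Cn\sum_jM_{ij}^2|r^l_j|^p,\qquad\E_l\|M\xi_l\|^p\le\frac Cn\|r^l\|^p .
\end{equation}
Apply \eqref{eq:ros} to $L_i$. The weights $(M_l)_{ij}^2/n$ have bounded sum over $(l,j)$, so Jensen's inequality gives
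\[
\E|L_i|^q\le C|\ell_i|^q+\frac Cn\sum_{l<k}\sum_j(M_l)_{ij}^2\,\E|r^l_j|^q .
\]
Summing over $i$ yields $\E\|L\|_q^q\le C\|\ell\|_q^q+\frac Cn\sum_{l<k}\E\|r^l\|_q^q$. By \eqref{eq:duhamel}, $r^k$ is itself of the form $L$, with $\ell=r(\bar x_k)$. Gronwall's inequality proves the first claim for $r^k$, and then it follows for every $L$. The same argument in the Euclidean norm proves the other two claims.
\end{proof}

Call $\ell$ \emph{spread} if $\|\ell\|\le C_0$, $\|\ell\|_4^2\le C_0\sigma$ and $\|\ell\|_\infty\le C_0\eps_0$. The large constant $C_0$ is fixed in Appendix~\ref{app:quartic}. For spread $\ell$, and in particular for $L=r^k$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:spread}
\E\|L\|_4^4\le C\sigma^2,\qquad\E\|L\|_6^6\le C\eps^2\sigma^2,\qquad\|L\|_\infty\le\eps\ \text{ w.o.p.}
\end{equation}
All variables below have polynomially bounded moments. Inside an expectation we may therefore replace a factor $\|r^l\|_\infty$ by $\eps$, at a cost smaller than any power of $1/n$.

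\begin{lemma}[Concentration]\label{lem:conc}
Let $F$ be a $C^2$ map from $\R^d$ to a Euclidean space of any dimension. Suppose that its Jacobian satisfies $\|\nabla F(x)\|_{\mathrm F}\le C(1+\|x\|)$ and that $\|\nabla^2F(x)[v,v]\|\le C\|v\|^2$. Then $F(x_k)-\E F(x_k)=O_q(\eps)$ for every $q$.
\end{lemma}

\begin{proof}
Given $x_l=x$, the iterate $x_k$ is a random affine function of $x$. Let $\Pi$ be its linear part. One step of \eqref{eq:sgd} multiplies $\E\|\Pi v\|^2$ and $\E(1+\|x_k\|^2)$ by at most $1+C/n$. Thus $\E\|\Pi v\|^2\le C\|v\|^2$ and $\E[\varrho_k^2\mid x_l=x]\le C(1+\|x\|)^2$.

Put $F^l(x)=\E[F(x_k)\mid x_l=x]$. For each coordinate $\alpha$ and each unit vector $v$, Cauchy--Schwarz gives
\[
(v^T\nabla F^l_\alpha(x))^2=\big(\E[(\Pi v)^T\nabla F_\alpha(x_k)\mid x_l=x]\big)^2\le C\,\E[\|\nabla F_\alpha(x_k)\|^2\mid x_l=x].
\]
Maximize over $v$ and sum over $\alpha$. Since also $\nabla^2F^l[v,v]=\E\,\nabla^2F[\Pi v,\Pi v]$, the map $F^l$ obeys the same two bounds as $F$, with a larger constant.

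Let $x'=(1-\gamma_l\delta/n)x_l$ and $y_i=F^{l+1}(x'-\gamma_lr^l_ia_i)-F^{l+1}(x')$. The Doob martingale of $F(x_k)$ has increments $D_l=y_{i_l}-\frac1n\sum_iy_i$. Taylor's formula gives $\|y_i\|\le C|r^l_i|\,\|\nabla F^{l+1}(x')a_i\|+C|r^l_i|^2$, so $\sum_i\|y_i\|^2\le C\|r^l\|_\infty^2\varrho_l^2$. Hence $\E_l\|D_l\|^p\le\frac Cn(\|r^l\|_\infty\varrho_l)^p$ for $p\ge2$, and \eqref{eq:ros} finishes the proof.
\end{proof}

\begin{lemma}[Means]\label{lem:mean}
For $k=\nt$, we have $\|\E(r^k)^{\circ2}-\psi_t\|_1\le C/n$ and $|\E P(x_k)-\mu^P_t|\le C/n$.
\end{lemma}

\begin{proof}
We have $\E_l\xi_l\xi_l^T=\frac{\gamma_l^2}n\big(\diag((r^l)^{\circ2})-\frac1nr^l(r^l)^T\big)$. Insert \eqref{eq:duhamel} into any quadratic $P$ with bounded Hessian and bounded gradient at $0$, and compare the resulting Riemann sum with \eqref{eq:mean} using \eqref{eq:psi}. This gives
\[
|\E P(x_k)-\mu^P_t|\le\frac Cn+\frac Cn\sum_{l<k}\|\E(r^l)^{\circ2}-\psi_{l/n}\|_1 .
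\]
For $P=\sum_j\pm r_j^2$ we have $\mu^P_t=\sum_j\pm\psi_{t,j}$. Maximizing over the signs and applying Gronwall's inequality proves the first claim. The second then follows from the display.
\end{proof}

If the $c_j$ lie in the unit ball of a Hilbert space, then $F=\sum_jc_jr_j^2$ satisfies the hypotheses of Lemma~\ref{lem:conc}, because $\|\nabla F\|_{\mathrm F}\le2\|A\|\|r\|$ and $\|\nabla^2F[v,v]\|\le2\|Av\|^2$. For any deterministic vectors $c_j$ we therefore have
\begin{equation}\label{eq:weighted}
\sum_jc_j\big((r^l_j)^2-\psi_{l/n,j}\big)=O_q\big(\eps\max_j\|c_j\|\big).
\end{equation}

\section{Quartic statistics and the tagged process}\label{app:quartic}

\paragraph{The forecast.}
By \eqref{eq:adjoint}, $\kappa_s$ is bounded, Lipschitz in $s$, and has a bounded derivative in $t$. Write $Q_s=\nabla^2F_s$. Then
\begin{equation}\label{eq:Q}
Q_s=U_{t,s}(\nabla^2P)U_{t,s}+\int_s^t\kappa_uU_{u,s}HU_{u,s}\dd u,\qquad A\nabla F_s(\cX_s)=w^P_{t,s}+\int_s^t\kappa_uw^{\cL}_{u,s}\dd u .
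\end{equation}

\paragraph{Probes.}
For $\ell\in\R^n$ and a bounded matrix-valued function $M$, define
\[
L(t)=\ell+\sum_{l<\nt}M(l/n)\xi_l,\qquad\widetilde L_i(t)=\ell_i+\int_0^te_i^TM(s)\dd\Xi^i_s .
\]
Thus the $i$-th coordinate of $\widetilde L$ is driven by the process in which sample $i$ is tagged. Let $\mathcal A:\R^d\to\R^n$ be affine, with linear part $\mathcal A_0$ of bounded norm. Take $\ell=\mathcal A(\cX_s)$ and $M(u)=\mathcal A_0U_{s,u}A^T$ for $u\le s$. Variation of constants, \eqref{eq:duhamel} and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:rep}
\widetilde L_i(s)=\mathcal A(Z^i_s)_i,\qquad L(s)=\mathcal A(x_{\lfloor ns\rfloor})+O_q(1/n).
\end{equation}

For $q\in\{2,4\}$, Kunita's inequality, the form of \eqref{eq:ros} for Brownian and Poisson integrals \cite[Section 4.4]{applebaum}, gives
\[
\E\widetilde L_i(t)^q\le C\ell_i^q+C\int_0^t\Big(\E\,r_i(Z^i_s)^q+\sum_jM_{ij}(s)^2\psi_{s,j}^{q/2}\Big)\dd s .
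\]
Sum over $i$, and apply Gronwall's inequality first with $\mathcal A=r$. For every $\ell$ and every $M$ with $\sup_s\|M(s)\|\le C$, we obtain
\begin{equation}\label{eq:tagmom}
\sum_i\E\widetilde L_i(t)^2\le C(\|\ell\|^2+1),\qquad\sum_i\E\widetilde L_i(t)^4\le C(\|\ell\|_4^4+\sigma^2).
\end{equation}

Let $\mathcal M$ consist of the zero function and, for all $P,t,s$, the functions $u\mapsto B_{s,u}$ and $u\mapsto AQ_sU_{s,u}A^T$ on $[0,s]$. These are uniformly bounded and Lipschitz in operator norm. Their off-diagonal entries are $O(\eps_0)$ by Appendix~\ref{app:qr}. For $M,M'\in\mathcal M$, put
\begin{equation}\label{eq:lambda}
\lambda_i(u)=\sum_{j\ne i}M_{ij}(u)M'_{ij}(u)\psi_{u,j}.
\end{equation}
The vector $\lambda$ satisfies the four bounds in \eqref{eq:psi}. We can therefore fix $C_0$ so that all the vectors $m_s$, $r(\bar x_k)$, $A\nabla F_s(\cX_s)$, $n^{-1/2}\mathbf 1$ and $|\lambda(u)|^{\circ1/2}$ are spread.

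A \emph{probe} is a pair $(\ell,M)$ with $\ell$ spread and $M\in\mathcal M$. By \eqref{eq:rep}, probes represent the two affine maps $r$ and $A\nabla F_s$.

\begin{lemma}[Quartic statistics]\label{lem:quartic}
For any probes $L^1,\dots,L^4$ defined up to time $t$, and any deterministic weights with $|\omega_i|\le1$,
\[
\E\bigg|\sum_i\omega_i\prod_{a=1}^4L^a_i(t)-\sum_i\omega_i\,\E\prod_{a=1}^4\widetilde L^a_i(t)\bigg|\le C\eps^2\sigma .
\]
\end{lemma}

\begin{proof}
Let $\alpha(t)$ be the supremum of the left side over all probes, all weights and all times up to $t$. It is finite and nondecreasing. Let $V(t)$ be the first sum. At step $l$, we evaluate all coefficients at time $l/n$ and write $r=r^l$ and $D^a=M^a\xi_l$. A superscript $\cS\subseteq\{1,2,3,4\}$ denotes the entrywise product over $a\in\cS$. Then
\[
\Delta V:=V(\tfrac{l+1}n)-V(\tfrac ln)=\sum_{\cS\ne\emptyset}\sum_i\omega_iD^{\cS}_iL^{\cS^c}_i .
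\]
Put $Y_i=\max_a|L^a_i|$, $D_i=\max_a|D^a_i|$ and $\pi_{ij}=\sum_a(M^a_{ij})^2$. The row and column sums of $\pi$ are bounded, and $Y$ satisfies \eqref{eq:spread}.

\medskip\noindent\emph{Step 1. The martingale part.}
A term with $|\cS|=1$ has the form $v^T\xi_l$, where $v$ is predictable and $\|v\|^2\le C\|Y\|_6^6$. Its conditional second moment is at most $\frac Cn\|r\|_\infty^2\|Y\|_6^6$.

A term with $|\cS|\ge2$ is at most $C\sum_iD_i^2(Y_i^2+D_i^2)$. Its square is therefore at most $C\|D\|^2\sum_iD_i^2(Y_i^4+D_i^4)$. Use $\|D\|\le C\|r\|_\infty$, then \eqref{eq:inc} and Young's inequality. Together, the two cases give
\[
\E(\Delta V)^2\le\frac Cn\,\E\big[\|r\|_\infty^2(\|Y\|_6^6+\|r\|_6^6)\big]\le\frac{C\eps^4\sigma^2}n .
\]
Hence the martingale part of $V$ is $O_2(\eps^2\sigma)$.

\medskip\noindent\emph{Step 2. Removing the centering of the increments.}
We have $D^a_i=-\gamma M^a_{i,i_l}r_{i_l}+\gamma(M^ar)_i/n$. Let $D'_i$ and $D''_i$ be the maxima over $a$ of the moduli of these two summands. Then
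\[
D''_i\le\E_lD'_i\le C\|r\|/n,\qquad\|D''\|\le C\|r\|/n .
\]
For $|\cS|=p\ge2$, dropping the second summands changes $\E_lD^{\cS}_i$ by at most $CD''_i\,\E_l(D'_i)^{p-1}$. Multiply by $Y_i^{4-p}$ and sum over $i$. The result is at most $Cn^{-2}\|r\|^2\|Y\|_4^2$ when $p=2$, and at most $Cn^{-2}\|r\|(\|Y\|_3^3+\|r\|_3^3)$ when $p\ge3$. Since $\|v\|_3^3\le\|v\|\|v\|_4^2$, both bounds are $O_1(\sigma/n^2)$. The terms with $|\cS|=1$ have conditional mean zero. Therefore
\begin{equation}\label{eq:drift}
n\,\E_l\Delta V=\sum_{|\cS|\ge2}\sum_{i,j}\omega_i(-\gamma r_j)^{|\cS|}M^{\cS}_{ij}L^{\cS^c}_i+O_1(\sigma/n).
\end{equation}

\medskip\noindent\emph{Step 3. The other samples act as Gaussian noise.}
If $j\ne i$ and $|\cS|\ge3$, then $|M^{\cS}_{ij}|\le C\eps\pi_{ij}$. By Young's inequality, these terms total at most $C\eps(\|Y\|_4^4+\|r\|_4^4)=O_1(\eps\sigma^2)$, and $\eps\sigma^2\le C\eps^2\sigma$.

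For $|\cS|=2$, define $c_j=(M^{\cS}_{ij}1_{i\ne j})_{i\le n}\in\R^n$. One factor in each entry is $O(\eps)$ and the other has bounded column norm, so $\|c_j\|\le C\eps$. The sum $\lambda^{\cS}:=\sum_jc_j\psi_{l/n,j}$ is the vector \eqref{eq:lambda} for the two matrices indexed by $\cS$. By \eqref{eq:weighted},
\begin{equation}\label{eq:replace}
\sum_jc_jr_j^2=\lambda^{\cS}+O_2(\eps^2).
\end{equation}
In \eqref{eq:drift}, this vector is paired with $(\omega_iL^{\cS^c}_i)_i$, whose norm is at most $\|Y\|_4^2=O_2(\sigma)$. Replacing it by $\lambda^{\cS}$ thus costs $O_1(\eps^2\sigma)$.

\medskip\noindent\emph{Step 4. Closing the estimate.}
For $s\in[l/n,(l+1)/n)$ with $s\le t$, let $L^0$ be the residual probe $(m_s,B_{s,\cdot})$. Evaluating everything at time $s$, define
\[
\mathcal D(s)=\sum_i\omega_i\bigg[\sum_{|\cS|\ge2}(-\gamma L^0_i)^{|\cS|}M^{\cS}_{ii}L^{\cS^c}_i+\sum_{|\cS|=2}\gamma^2\lambda^{\cS}_iL^{\cS^c}_i\bigg].
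\]
Between $l/n$ and $s$, the vectors $L^1,\dots,L^4$ do not change, while $\gamma$, $M^a$ and $\lambda^{\cS}$ change by $O(1/n)$ in norm. Also $L^0(s)=r^l+O_q(1/n)$. By H\"older's inequality, these changes cost $O_1(\sigma/n)$. Hence $n\,\E_l\Delta V=\mathcal D(s)+O_1(\eps^2\sigma)$. Since $\mathcal D(s)=O_1(\sigma^2)$, the last incomplete time step is negligible. With Step 1, we get
\[
V(t)=V(0)+\int_0^t\mathcal D(s)\dd s+O_1(\eps^2\sigma).
\]

Let $\widetilde{\mathcal D}$ be the same expression with every $L^a$ replaced by $\widetilde L^a$. The processes $\widetilde L^1_i,\dots,\widetilde L^4_i$ are martingales. Their jumps are $-\gamma M^a_{ii}\,r_i(Z^i_{s-})$, and their continuous covariations have rates $\gamma^2\lambda^{\cS}_i$. It\^o's formula and \eqref{eq:rep} give exactly
\[
\sum_i\omega_i\,\E\prod_{a=1}^4\widetilde L^a_i(t)=V(0)+\int_0^t\E\widetilde{\mathcal D}(s)\dd s .
\]

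Each of the finitely many terms of $\mathcal D(s)$ is a sum over $i$ of a bounded weight times a product of four probes. For the terms containing $\lambda^{\cS}$, two of the probes are $(|\lambda^{\cS}(s)|^{\circ1/2},0)$, and the sign of $\lambda^{\cS}_i$ goes into the weight. Thus $\E|\mathcal D(s)-\E\widetilde{\mathcal D}(s)|\le C\alpha(s)$. We obtain $\alpha(t)\le C\eps^2\sigma+C\int_0^t\alpha(s)\dd s$, and Gronwall's inequality concludes the proof.
\end{proof}

\section{The central limit theorem}\label{app:clt}

We use Lindeberg's replacement bound. Let $\Delta_l$ be martingale differences in $\R^p$, and let $\Sigma_l\succeq0$ be deterministic. If $g$ has bounded second and third derivatives, then
\begin{equation}\label{eq:lind}
\begin{aligned}
\Big|\E g\Big(\sum_l\Delta_l\Big)-\E g\Big(\mathcal N\Big(0,\sum_l\Sigma_l\Big)\Big)\Big|\le{}&C_p\|\nabla^2g\|_\infty\sum_l\E\|\E_l\Delta_l\Delta_l^T-\Sigma_l\|\\
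&+C_p\|\nabla^3g\|_\infty\sum_l\big(\E\|\Delta_l\|^3+\|\Sigma_l\|^{3/2}\big).
\end{aligned}
\end{equation}
To see this, take independent $\Delta'_l\sim\mathcal N(0,\Sigma_l)$, exchange $\Delta_l$ for $\Delta'_l$ starting from the last index, and expand $g$ to second order at $\sum_{j<l}\Delta_j+\sum_{j>l}\Delta'_j$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Step 1. A martingale representation.}
Fix $P$ and $t$, and let $k=\nt$. From \eqref{eq:adjoint} and \eqref{eq:Q},
\[
\partial_sF_s=\gamma(s)\nabla f^T\nabla F_s-\kappa_s\cL,\qquad\kappa_s=\tfrac{\gamma(s)^2}n\tr(AQ_sA^T),\qquad F_t=P,\qquad F_0(x_0)=\Omega^P_t .
\]
For the last identity, substitute $\cL(\cX_u)=\Psi_u-\int_0^uK(u,s;H)\Psi_s\dd s$ and use Fubini's theorem. The first identity shows that the coefficients of the quadratic $F_s$ have bounded Lipschitz derivatives in $s$.

Put $c_i(s)=\frac12(\gamma(s)^2a_i^TQ_sa_i-\kappa_s)$. Then $\sum_ic_i(s)=0$, and flatness gives $|c_i(s)|\le C\eps_0$. Expanding the quadratic along \eqref{eq:sgd}, with $s=l/n$, yields
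\[
\E_lF_{s+1/n}(x_{l+1})-F_s(x_l)=\frac1n\sum_ic_i(s)(r^l_i)^2+O(\varrho_l^2/n^2).
\]
By \eqref{eq:weighted}, the sum of these drifts is deterministic up to $O_q(\eps^2)$. Also $F_{k/n}(x_k)=P(x_k)+O_q(1/n)$. Taking expectations and using Lemma~\ref{lem:mean}, we find
\begin{equation}\label{eq:bias}
\mu^P_t-\Omega^P_t=\frac1n\sum_{l<k}c(l/n)^T\psi_{l/n}+O(1/n).
\end{equation}
This is $O(\eps_0)$. Together with Lemma~\ref{lem:conc} and a union bound, it gives the first-order statement after the theorem, since $\vartheta>\theta$ is arbitrary.

For the martingale part, let $x'=(1-\gamma_l\delta/n)x_l$. Then
\[
F_{s+1/n}(x'-\gamma_lr^l_ia_i)-F_{s+1/n}(x')=\phi_{s,i}(x_l)+\nu_i,\qquad\|\nu\|\le C\big(\varrho_l^2/n+\eps_0\|r^l\|_\infty\varrho_l\big).
\]
By \eqref{eq:ros}, the martingale formed from the centered $\nu_{i_l}$ is $O_q(\eps^2)$. Hence, for every $q$,
\begin{equation}\label{eq:martrep}
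\mathcal E^P_t=\sum_{l<\nt}\Delta^{P,t}_l+O_q(\eps^2),\qquad\Delta^{P,t}_l=\phi^{P,t}_{l/n,i_l}(x_l)-\frac1n\sum_i\phi^{P,t}_{l/n,i}(x_l).
\end{equation}

\medskip\noindent\emph{Step 2. The conditional covariances.}
We may assume $\eps^2\le\sigma$, because (i) is trivial otherwise. Take two pairs $(P,t)$ and $(P',t')$, an index $l<\lfloor n(t\wedge t')\rfloor$, and $s\in[l/n,(l+1)/n)$. Abbreviate $\phi_i=\phi^{P,t}_{l/n,i}(x_l)$ and $\widetilde\phi_i=\phi^{P,t}_{s,i}(Z^i_s)$, and use primes for the second pair. Then
\begin{align*}
n\,\E_l\Delta^{P,t}_l\Delta^{P',t'}_l&=\sum_i\phi_i\phi'_i-\frac1n\Big(\sum_i\phi_i\Big)\Big(\sum_i\phi'_i\Big),\\
\frac1n\Cov(J_s,J'_s)&=\sum_i\E\widetilde\phi_i\widetilde\phi'_i-\frac1n\Big(\sum_i\E\widetilde\phi_i\Big)\Big(\sum_i\E\widetilde\phi'_i\Big).
\end{align*}
Each $\phi_i$ is a quadratic form in the $i$-th coordinates of $r$ and $A\nabla F$. As in Step 4 of Lemma~\ref{lem:quartic}, we may replace these two vectors by their probes at time $s$. That lemma then shows that the first sums on the right differ by $O_1(\eps^2\sigma)$.

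Applying the lemma with two copies of the probe $(n^{-1/2}\mathbf 1,0)$ gives $\frac1n\sum_i(\phi_i-\E\widetilde\phi_i)=O_1(\eps^2\sigma)$. Moreover, $|\sum_i\E\widetilde\phi_i|\le C$ by \eqref{eq:tagmom}. We also have $|\sum_i\phi_i|\le C\varrho_l^2\le C$ w.o.p., by Lemma~\ref{lem:conc} applied to $\|x\|^2$. Therefore
\begin{equation}\label{eq:condcov}
n\,\E_l\Delta^{P,t}_l\Delta^{P',t'}_l=\frac1n\Cov(J_s,J'_s)+O_1(\eps^2\sigma),\qquad\frac1n\E J_s^2\le C\sigma^2,
\end{equation}
where the last bound is again \eqref{eq:tagmom}. In addition, \eqref{eq:spread} gives
\begin{equation}\label{eq:third}
\E|\Delta^{P,t}_l|^3\le\frac Cn\,\E\big(\|r^l\|_6^6+\|A\nabla F_{l/n}(x_l)\|_6^6\big)\le\frac{C\eps^2\sigma^2}n .
\end{equation}

\medskip\noindent\emph{Step 3. Finite-dimensional laws.}
Let $\Delta_l\in\R^p$ have entries $\Delta^{P_a,t_a}_l$, set to zero when $l\ge\lfloor nt_a\rfloor$. Let $\Sigma_l$ be $\frac1n$ times the integral over $[l/n,(l+1)/n]$ of the covariance matrix of $(J^{P_a,t_a}_s)_a$, with the same coordinates set to zero. Then $\|\Sigma_l\|\le C\sigma^2/n$. Apply \eqref{eq:lind} to $g(\cdot/\sigma)$. By \eqref{eq:condcov} and \eqref{eq:third}, the error is at most
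\[
C\Big(\frac{\eps^2\sigma}{\sigma^2}+\frac{\eps^2\sigma^2}{\sigma^3}+n^{-1/2}\Big)\le\frac{C\eps^2}\sigma .
\]
The remainder in \eqref{eq:martrep} costs another $C\eps^2/\sigma$. Finally, $\sum_l\Sigma_l$ is within $C\sigma^2/n$ of the covariance of $(n^{-1/2}G^{P_a}_{t_a})_a$, which costs $C/n$ by Gaussian interpolation. This proves (i).

\medskip\noindent\emph{Step 4. Tightness.}
Choose $\theta<\vartheta<1/4$, so that $\eps^2/\sigma$ is polynomially small. The remainder in \eqref{eq:martrep} is controlled in every $L^q$, so its maximum over the grid times $t=k/n$ is $o_{\mathbb P}(\sigma)$. At these times,
\[
\sum_{l<k}\Delta^{P,k/n}_l=\sum_{l<k}\Delta^{P,l/n}_l+\int_0^{k/n}\sum_{l<nu}\partial_u\Delta^{P,u}_l\dd u .
\]
We show that both terms, divided by $\sigma$, are $C$-tight, meaning tight with continuous limit points.

The first term is a martingale in $k$. By Lemma~\ref{lem:quartic} and \eqref{eq:tagmom}, its conditional variances are at most $(C\sigma^2+O_1(\eps^2\sigma))/n$. Its rescaled predictable variation is therefore $C$-tight, and this implies tightness of the martingale \cite[Theorem VI.4.13]{js}. Its largest jump is $o_{\mathbb P}(\sigma)$ by the bound \eqref{eq:third}, so it is $C$-tight.

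For the second term, differentiate \eqref{eq:Q} in $t$. This gives $\|\partial_tQ_s\|\le C$ and $\|\partial_tA\nabla F_s(\cX_s)\|_4^4\le C\sigma^2$. Since
\[
\partial_t\phi_{s,i}=-\gamma\,r_i\,(\partial_tA\nabla F_s)_i+\tfrac12(\partial_t\kappa_s)r_i^2,
\]
Lemma~\ref{lem:mom} gives $\E(\partial_u\Delta^{P,u}_l)^2\le C\sigma^2/n$. The integrand is a sum of martingale differences, so its second moment is at most $C\sigma^2$. By Cauchy--Schwarz, the $\frac12$-H\"older norm of the integral is $O_2(\sigma)$.

For the Gaussian process, the same derivative bounds and \eqref{eq:tagmom} give $\frac1n\E(\partial_tJ^{P,t}_s)^2\le C\sigma^2$. Hence $\frac1n\E(G^P_t-G^P_{t'})^2\le C\sigma^2|t-t'|$. Kolmogorov's criterion gives a continuous version of $G$, and tightness of $\sigma^{-1}n^{-1/2}G$.

Now interpolate $\sigma^{-1}(\mathcal E^{\cL},\mathcal E^{\cR})$ linearly between grid times. This changes it by $o_{\mathbb P}(1)$ uniformly, by $C$-tightness and Lemma~\ref{lem:mean}. Every subsequence has a further subsequence along which this process and $\sigma^{-1}n^{-1/2}G$ both converge in law in $C([0,T];\R^2)$. By (i), the two limits agree. The Prokhorov distance between the two laws thus tends to zero, and Strassen's theorem gives the coupling in (ii).
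\end{proof}

\section{Generative targets and non-quadratic losses}\label{app:gen}

We use two inequalities for a vector $\zeta$ with independent centered subgaussian coordinates and a deterministic matrix $M$ \cite[Sections 6.2 and 8.6]{vershynin}. The Hanson--Wright inequality gives $\zeta^TM\zeta-\E\zeta^TM\zeta=O_q(\|M\|_{\mathrm F})$. Talagrand's comparison inequality gives $\|M\zeta\|_4\le C(\E\|Mg\|_4+v\|M\|)$ with probability at least $1-2e^{-v^2}$, where $g$ is a standard Gaussian vector.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{ass:gen}, for every $t\le T$, every $q$ and every deterministic $c\in\R^n$,
\[
\sum_jc_j\big(\psi_{t,j}-2\Psi_t/n\big)=O_q\Big(\frac{\eps_0\|c\|_1+\|c\|_2}n\Big)\quad\text{with respect to }\zeta .
\]
\end{lemma}

\begin{proof}
Write $m_t=n^{-1/2}M_t\zeta$, where $M_t$ is deterministic and $\|M_t\|\le C$. Since $\|M_t^T\diag(c)M_t\|_{\mathrm F}\le C\|c\|_2$, the variable $c^Tm_t^{\circ2}$ is within $O_q(\|c\|_2/n)$ of its mean. Take the supremum over $\|c\|_2\le1$ in \eqref{eq:mean} and apply Gronwall's inequality. This gives the same bound for $c^T\psi_t$. Likewise $\Psi_t-\E\Psi_t=O_q(n^{-1/2})$.

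By \eqref{eq:form} and the isotropy of each block, $n\E m_tm_t^T$ is an entire function of $AA^T$, and so it is flat. The matrix $B_{t,s}^2$ is also flat. Thus
\[
n\E m_{t,i}^2=2\E\cL(\cX_t)+O(\eps_0),\qquad\gamma(s)^2\sum_j(B_{t,s})_{ij}^2=K(t,s;H)+O(\eps_0).
\]
Comparing \eqref{eq:mean} with \eqref{eq:volterra}, Gronwall's inequality gives $\max_i|n\E\psi_{t,i}-2\E\Psi_t|\le C\eps_0$. The claim follows from these three estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
W.o.p.\ $\|\zeta\|\le C\sqrt n$, so Assumption~\ref{ass:norm} holds with a larger constant. On this event, all quantities below are Lipschitz in their finitely many time parameters. A polynomial net therefore makes the bounds uniform in time.

Each $v\in\mathcal V$ equals $n^{-1/2}M\zeta$ for a deterministic $M$ of bounded norm. Hence, w.o.p., $\|v\|_\infty\le\eps_0$ and $\|v\|_4\le Cn^{-1/4}$. So Assumption~\ref{ass:qr}(b) holds, and $\sigma\asymp n^{-1/2}$.

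The vector $c(s)$ in \eqref{eq:bias} does not depend on $\zeta$, sums to zero, and has entries $O(\eps_0)$. Lemma~\ref{lem:avg} gives $c(s)^T\psi_s=O_q(\eps_0^2)$. Hence $\sup_t|\mu^P_t-\Omega^P_t|\le C\eps^2$ w.o.p. This error is absorbed by the remainder in \eqref{eq:martrep}. With Lemma~\ref{lem:mean}, it also proves the last assertion of the theorem.

The family $\mathcal M$ does not depend on $\zeta$ either. For fixed $i$, the coefficient vector in \eqref{eq:lambda} has $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(\eps_0)$. By Lemma~\ref{lem:avg}, w.o.p.\ the substitution of $2\Psi_u/n$ for $\psi_{u,j}$ changes each $\lambda_i$ by at most $\eps/n$. It therefore changes $\lambda$ by at most $\eps^2$ in Euclidean norm, and \eqref{eq:replace} holds for the modified $\lambda$. The vector $(2\Psi_u/n)\mathbf 1$ also satisfies \eqref{eq:psi}. These are the only properties of the variances in \eqref{eq:tagged} that were used. Lemma~\ref{lem:quartic} and Appendix~\ref{app:clt} thus apply to the modified tagged process.
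\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonquad}]
We condition on $\zeta$ in the event above. Since $\vartheta>\theta$ is arbitrary, constants and factors $n^{o(1)}$ are harmless. The hypotheses give $\|\nabla\cR_h(0)\|\le C$ and $\|\nabla^2\cR_h\|\le C$.

\medskip\noindent\emph{Step 1. SGD.}
By Lemma~\ref{lem:conc} and a union bound, it suffices to show that $|\E\cR_h(x_k)-\Omega^h_t|\le C\eps$ for $k=\nt$. Fix $(u,y)$ and let $c^l=A\bar U_{k,l+1}u$. Apply \eqref{eq:lind} to the function $h(u^T\bar x_k+\cdot\,,y)$, with
\[
\Delta_l=(c^l)^T\xi_l,\qquad\Sigma_l=2\gamma_l^2\Psi_{l/n}\|c^l\|^2/n^2,
\]
and then average over $(u,y)$. Since $\E_u(c^l_j)^4\le C$, the third-order terms total at most $C\max_l\E\|r^l\|_3^3+Cn^{-1/2}\le C\eps$. For the second-order terms, dropping time indices,
\[
n(\E_l\Delta_l^2-\Sigma_l)=\gamma_l^2\Big[\sum_jc_j^2(r_j^2-\psi_j)+\sum_jc_j^2\big(\psi_j-2\Psi/n\big)-\frac1n(c^Tr)^2\Big].
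\]
The functions $u\mapsto c_j^2$ have bounded norm in the Hilbert space $L^2(u)$. By \eqref{eq:weighted}, the first sum has mean modulus $O(\eps)$. For the second sum, apply Lemma~\ref{lem:avg} for each $u$, and then Minkowski's inequality. This is allowed because the law of $u$ does not depend on $\zeta$. The $u$-average of its modulus is $O_q(\eps_0)$ with respect to $\zeta$, and so it is at most $\eps$ for all $k,l$, w.o.p. The last term has mean $O(1/n)$.

Finally, $\|\bar x_k-\cX_t\|\le C/n$ and $\E_u|\sum_l\Sigma_l-v_t(u)|\le C/n$. By the bounds on $h'$ and $h''$, these replacements cost $O(1/n)$.

\medskip\noindent\emph{Step 2. HSGD.}
Let $\widehat X$ solve \eqref{eq:hsgd} with $\Psi_t$ in place of $\cL(X_t)$, driven by the same $W$. It is a Gaussian process with $\Cov(\widehat X_t)\preceq(C/n)\Id$. By It\^o's isometry, $\E\cL(\widehat X_t)=\Psi_t$ and $\E\cR_h(\widehat X_t)=\Omega^h_t$. Gaussian concentration gives
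\[
\|r(\widehat X_t)\|-\sqrt{2\Psi_t}=O_q(n^{-1/2}),\qquad\cR_h(\widehat X_t)-\Omega^h_t=O_q(n^{-1/2}).
\]
The diffusion coefficients of $X$ and $\widehat X$ therefore differ by at most $C\|X_t-\widehat X_t\|+O_q(n^{-1/2})$ in Frobenius norm. The Burkholder--Davis--Gundy and Gronwall inequalities give $\sup_t\|X_t-\widehat X_t\|=O_q(n^{-1/2})$. On an interval of length $1/n$, the oscillation of $\widehat X$ is $O_q(n^{-1/2})$. A union bound over the grid completes the proof.
\end{proof}

\section{Explicit examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) Here $\mu^{\cL}_t=\Psi_t=\frac12e^{-ct}$, $\kappa_s=\gamma^2e^{-c(t-s)}$ and $F_s=e^{-c(t-s)}\cL$. The tagged residual is multiplied by $1-\gamma$ at each jump of $N$ and is otherwise constant. Hence $J_s=-\frac c2e^{-c(t-s)}(1-c)^{N_s}$, and
\[
\Var J_s=\tfrac{c^2}4e^{-2ct}(e^{c^2s}-1).
\]
Integrating over $s$ and applying Theorem~\ref{thm:clt} gives the first limit. For HSGD, It\^o's formula gives $\mathrm d\cL=-c\cL\dd t+2\gamma n^{-1/2}\cL\dd W'$, where $W'$ is a scalar Brownian motion. Solving this equation gives the second limit.

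(b) Let $\rho=\sqrt n\,b_I$ and $\nu=\sqrt n\,(AA^Tb)_I$. By \eqref{eq:cov}, the slope of $\Var G^{\cL}_t$ at $t=0$ is $\gamma^2\Var_I(\rho\nu-\frac12\gamma\tau_2\rho^2)$. By It\^o's formula, the slope of $n\Var\cL(X_t)$ is $\gamma^2\,\E_I\rho^2\,\E_I\nu^2$. The Gaussian Poincar\'e inequality shows that the empirical moments of $(\rho,\nu)$ up to order four are within $O_2(n^{-1/2})$ of their means over $b$. By flatness, these means agree up to $O(\eps_0)$ with the moments of a centered Gaussian pair having $\E\rho^2=1$, $\E\rho\nu=\tau_1$ and $\E\nu^2=\tau_2$. Wick's formula gives the stated difference.

(c) The assumptions and the order of $\sigma$ are immediate, since $A=\Id$. Let $\chi$ indicate that index $1$ is not drawn in the first $\nt$ steps. The loss equals the loss in (a) plus $\frac12(n^{-1/2}-n^{-1})\chi$. Redraw every occurrence of index $1$ uniformly from the other indices. The new index sequence is independent of $\chi$, and the redrawing changes the loss in (a) by $O_{\mathbb P}(1/n)$. Hence $\sqrt n\,\mathcal E^{\cL}_t$ converges to the sum of a Gaussian and an independent variable $\frac12(\mathrm{Bernoulli}(e^{-t})-e^{-t})$. By Cram\'er's decomposition theorem, this sum is not Gaussian.
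\end{proof}

\end{document}
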